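\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,allcolors=black}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ii}[1]{[\![#1]\!]}

\title[The Singleton bound in the burst metric]{The Singleton Bound in the Non-Cyclic Burst Metric Is Sharp for Long Bursts over Every Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $q$-ary code of length $n$ and minimum distance $d$ in the $b$-burst metric has at most $q^{n-b(d-1)}$ words. This Singleton-type bound extends Reiger's bound of 1960. We prove that it is attained exactly, over every alphabet, whenever $b$ is sufficiently large in terms of $d$ and $n/b>d-1$. Bursts may start at any coordinate, but they do not wrap around. In particular, for every $e\geq 1$ there are binary linear codes of rate arbitrarily close to $1$ that correct any $e$ bursts of length $b$ with exactly $2eb$ check bits. For a single burst we obtain redundancy exactly $2b$ for all lengths $2b<n\leq b\,2^{\sqrt{\log_2 b}-3}$. The constructions are explicit. They determine the $(d-1)$-independence number of the burst distance graph in these ranges, so no spectral or semidefinite method can improve on the Singleton-type bound there.

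\medskip

\noindent \textbf{Keywords:} coding theory, burst metric, Reiger bound, MDS code, eigenvalue bounds.\\
\noindent \textbf{MSC:} 94B20, 94B65, 05C50
\end{abstract}

\maketitle

\section{Introduction}

This paper studies how many check symbols are needed to correct bursts of errors over a small alphabet. A burst of length $b$ is an error confined to $b$ consecutive coordinates, and the $b$-burst distance between two words is the least number of such bursts that turns one into the other~\cite{BW,Firer}. Let $A_q^b(n,d)$ be the largest size of a $q$-ary code of length $n$ and minimum $b$-burst distance at least $d$. For $n> b(d-1)$ one has the Singleton-type bound
\begin{equation}\label{eq:singleton}
A_q^b(n,d)\leq q^{\,n-b(d-1)},
\end{equation}
see~\cite{BS,VOB}. The case $d=3$ is Reiger's bound~\cite{Reiger}: correcting one burst of length $b$ takes at least $2b$ check symbols. Codes attaining~\eqref{eq:singleton} are the MDS codes of the burst metric.

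Our starting point is the Eigenvalue Method of Abiad, Peters and Ravagnani~\cite{APR}, which bounds the size of a code through the spectrum of a distance graph. The method improves the known bounds in several metrics. For the cyclic version of the burst metric, however, it does not improve~\eqref{eq:singleton} in any of the small instances tested in~\cite[Section~5.2]{APR}, and the instances of equality are left unexplained. This raises the question of whether there is anything to improve.

The Hamming metric suggests that there is. For $b=1$ and $d\geq 3$, equality in~\eqref{eq:singleton} forces $n\leq q+d-2$, so that long MDS codes need large alphabets. The standard way to attain~\eqref{eq:singleton} for larger $b$ is to interleave $b$ copies of an MDS code, which inherits this restriction. In the binary case it gives rate at most $1/d$. Some better binary codes are known. For instance, the tables in~\cite{GFSB} contain a $[27,17]$ code for $b=5$ and a $[34,22]$ code for $b=6$, both with $d=3$, and binary MDS codes for several bursts are studied in~\cite{VOB}. To our knowledge, no family over a fixed alphabet was known to attain~\eqref{eq:singleton} with $n/b$ unbounded, for any $d\geq3$.

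The known general constructions have excess redundancy. Fire codes~\cite{Fire} use at least $3b-1$ check symbols for one burst. Interleaved Reed--Solomon codes over an extension field approach the bound~\cite{Blaum}, but a burst need not be aligned with the symbols of that field, and this costs up to $O(d\log_q(n/b))$ additional check symbols. For $d=2$ the bound is always attained, even for cyclic bursts~\cite{HT}.

We show that, for long bursts, the alphabet imposes no restriction at all. Write $t=d-1\geq 2$. Our main result, Theorem~\ref{th:main}, states that for every $q\geq2$ and every integer $K>t$,
\[
A_q^b(n,t+1)=q^{\,n-tb}\qquad\text{whenever}\qquad tb<n\leq Kb\quad\text{and}\quad b\geq(3t^3+1)^{2(t-1)(K-t)}.
\]
Thus for every $d\geq3$ and every rational $R\in(0,1)$ there are binary linear MDS codes in the burst metric with distance $d$ and rate $R$, for suitable large $b$. For Reiger's original bound we reach much larger lengths: Theorem~\ref{th:three} gives $A_q^b(n,3)=q^{n-2b}$ for all $2b<n\leq b\,2^{\sqrt{\log_2b}-3}$.

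The proofs start from interleaved copies of one parity-check matrix and add symbols of each copy to the checks of the next. Additions of this kind are familiar from the piggybacking framework for storage codes~\cite{RSR}, where they run in one direction only, so that the copies can be decoded in order. Solving shifted copies one after another is also the principle of zigzag-decodable codes~\cite{SG}. Our additions run around a cycle. For erasure patterns that the original matrix corrects, the cycle is interrupted at a place depending on the pattern. For the next family of patterns it stays closed and supplies exactly the missing equations.

Two limitations should be stated. Our bursts do not wrap around, and we do not settle the cyclic metric considered in~\cite{APR}. Moreover, we do not determine the largest length at which~\eqref{eq:singleton} is attained. The upper bound on this length in Proposition~\ref{prop:upper} is exponential in $b$.

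Section~\ref{sec:prelim} collects the background on codes and graphs, and Section~\ref{sec:method} sets up the coupling of interleaved copies. The constructions are given in Section~\ref{sec:results}, first for distance three and then for arbitrary distance. Section~\ref{sec:cons} treats the consequences for spectral bounds and the remaining range of parameters.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$ and $\ii{m}=\{0,\dots,m\}$. Throughout, $\F$ is an arbitrary field and $\Sigma$ is an alphabet of size $q\geq2$. We identify $\Sigma$ with a product of prime fields, so that it is an abelian group.

\subsection{Coding theory}
The coordinates of a word of length $n\geq b$ are indexed by $\ii{n-1}$. A \textit{window} is a set of $b$ consecutive coordinates, and it \textit{starts} at its least element.

\begin{definition}
The \textit{$b$-burst distance} between $x,y\in\Sigma^n$ is the least number of windows whose union contains the support of $x-y$.
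\end{definition}

A code of minimum distance $d$ corrects any $d-1$ bursts of erasures and any $\lfloor (d-1)/2\rfloor$ bursts of errors. Two of its words cannot agree outside the first $b(d-1)$ coordinates, which proves~\eqref{eq:singleton}.

\begin{definition}
A \textit{$t$-configuration} is a union of $t$ pairwise disjoint windows. A matrix with $tb$ rows and $n\geq tb$ columns is \textit{$(b,t)$-optimal} if the columns indexed by any $t$-configuration are linearly independent.
\end{definition}

\begin{lemma}\label{lem:codes}
Suppose that a $(b,t)$-optimal matrix with $N$ columns exists over every prime field. Then $A_q^b(n,t+1)=q^{n-tb}$ for all $q\geq 2$ and all $tb<n\leq N$.
\end{lemma}

\begin{proof}
We first show by induction on $t$ that, if $n\geq tb$, then any set $Z$ covered by at most $t$ windows lies in a $t$-configuration. This is clear if $Z$ lies in the last $tb$ coordinates. Otherwise let $z=\min Z<n-tb$ and take the window starting at $z$. The rest of $Z$ is covered by at most $t-1$ windows, which may be moved into $\{z+b,\dots,n-1\}$. This interval has more than $(t-1)b$ elements, so the induction hypothesis applies.

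The first $n$ columns of a $(b,t)$-optimal matrix form a $(b,t)$-optimal matrix. Its kernel has dimension $n-tb$, and it has minimum distance at least $t+1$ by the previous paragraph. The product of these kernels over the prime factors of $q$, taken with multiplicity, is a subgroup of $\Sigma^n$ of size $q^{n-tb}$ and minimum distance at least $t+1$. The reverse inequality is~\eqref{eq:singleton}.
\end{proof}

\subsection{Graph theory}
The \textit{$b$-burst distance graph} $G_b(\Sigma^n)$ has vertex set $\Sigma^n$, and two words are adjacent if their $b$-burst distance is $1$. A word has its support in $w$ windows if and only if it is a sum of $w$ words each supported in one window. Hence the geodesic distance in this graph is the $b$-burst distance.

For a graph $G$, the power $G^t$ joins distinct vertices at distance at most $t$, and the \textit{$t$-independence number} $\alpha_t(G)$ is the independence number of $G^t$. Thus
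\[
A_q^b(n,t+1)=\alpha_t\big(G_b(\Sigma^n)\big).
\]
The Inertia-type and Ratio-type bounds~\cite{ACF} used in the Eigenvalue Method are upper bounds on this number. We write $\omega$, $\chi$ and $\vartheta$ for the clique number, the chromatic number and the Lov\'asz theta number. The theta number lies between the independence number and the least number of cliques covering the vertices~\cite{Lovasz}.

\section{The Coupling Method}\label{sec:method}

From now on the length is a multiple of the burst length. We divide the coordinates into consecutive \textit{blocks} of size $b$, labelled by consecutive integers, and write $(a,\rho)$ for the coordinate with \textit{offset} $\rho\in\ii{b-1}$ in block $a$. A matrix $H$ splits into blocks $H_a$, and a vector $x$ into blocks $x_a\in\F^b$. The window starting at $(a,\sigma)$ is
\[
W(a,\sigma)=\{(a,\rho):\rho\geq\sigma\}\cup\{(a+1,\rho):\rho<\sigma\}.
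\]
Note that two disjoint windows cannot start in the same block.

It suffices to construct optimal matrices for two coprime burst lengths.

\begin{lemma}\label{lem:coprime}
Let $b_1$ and $b_2$ be coprime, and suppose that there are $(b_1,t)$-optimal and $(b_2,t)$-optimal matrices over $\F$ with $K$ blocks each. Then there is a $(b,t)$-optimal matrix over $\F$ with $K$ blocks for every $b\geq b_1b_2$.
\end{lemma}

\begin{proof}
Let $H$ be $(\beta,t)$-optimal and $H'$ be $(\beta',t)$-optimal, both with $K$ blocks, and form the matrix with blocks $\operatorname{diag}(H_a,H'_a)$. A window of length $\beta+\beta'$ meets the coordinates of each summand in a window of that summand. So the new matrix is $(\beta+\beta',t)$-optimal. Every $b\geq b_1b_2$ is a nonnegative integer combination of $b_1$ and $b_2$.
\end{proof}

Our constructions pass from burst length $b$ to burst length $kb$. In the longer word, write $(a,p,\rho)$ for the coordinate with offset $pb+\rho$ in block $a$, where $p\in\ii{k-1}$ and $\rho\in\ii{b-1}$. The coordinates with a fixed $p$ form \textit{layer} $p$, which we regard as a word with blocks of size $b$. A vector $x$ has layers $x^p$, with blocks $x_a^p\in\F^b$. Layer $-1$ means layer $k-1$.

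The window of length $kb$ starting at $(a,s,\sigma)$ meets layer $p$ in
\begin{equation}\label{eq:layers}
\begin{cases}
\text{the whole block }a+1&\text{if }p<s,\\
W(a,\sigma)&\text{if }p=s,\\
\text{the whole block }a&\text{if }p>s.
\end{cases}
\end{equation}
We say that this window is \textit{cut} in layer $s$. By~\eqref{eq:layers}, a $t$-configuration $S$ for burst length $kb$ meets every layer $p$ in a $t$-configuration $S^p$ for burst length $b$.

We define each new matrix as the coefficient matrix of a homogeneous linear system with $tb$ equations per layer. To show that its columns indexed by $S$ are independent, we show that every solution supported on $S$ is zero. The following observation is used repeatedly.

\begin{lemma}\label{lem:absorb}
Suppose that the columns of $H$ indexed by a set $T$ are independent. Let $x$ be supported on $T$, and assume that $Hx=H_aw$ for some block $a$ and some $w\in\F^b$.
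\begin{enumerate}[label=\textup{(\roman*)}]
\item If $w=0$, then $x=0$.
\item If $T$ contains the whole block $a$, then $x$ vanishes outside block $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, subtracting $w$ from block $a$ of $x$ gives a kernel vector supported on $T$, which must be zero.
\end{proof}

\section{Tightness results}\label{sec:results}

Table~\ref{tab:overview} compares the two constructions of this section with the classical ones. The second row comes from reading $m$ consecutive symbols as one element of $\F_{q^m}$ and interleaving to depth $\lceil (b-1)/m\rceil+1$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|c|c|}
\hline
Construction & Redundancy & Length $n$ up to \\
\hline\hline
Interleaved MDS codes, $t\geq2$ & $tb$ & at most $(q+t-1)b$ \\
\hline
Interleaved Reed--Solomon codes over $\F_{q^m}$ & at most $t(b+2m)$ & $q^mb$ \\
\hline
Theorem~\ref{th:three}, $t=2$ & $2b$ & $b\,2^{\sqrt{\log_2 b}-3}$ \\
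\hline
Theorem~\ref{th:main}, fixed $t\geq2$ & $tb$ & $\Omega_t(b\log b)$ \\
\hline
\end{tabular}
\medskip
\caption{Codes with minimum $b$-burst distance at least $t+1$. The last two rows hold for every alphabet size $q\geq2$.}
\label{tab:overview}
\end{table}

\subsection{Minimum distance three}
For $t=2$ we glue two copies of an optimal matrix along two blocks, which nearly doubles the number of blocks.

\begin{lemma}\label{lem:glue}
Let $K\geq3$ and $k\geq 2K-2$. If there is a $(b,2)$-optimal matrix over $\F$ with $K$ blocks, then there is a $(kb,2)$-optimal matrix over $\F$ with $2K-2$ blocks.
\end{lemma}

\begin{proof}
By row operations we obtain $(b,2)$-optimal matrices $A=(A_1|\cdots|A_K)$ and $B=(B_1|\cdots|B_K)$ with
\[
A_{K-1}=B_1=\begin{pmatrix}I\\0\end{pmatrix},\qquad A_K=B_2=\begin{pmatrix}0\\I\end{pmatrix}.
\]
Write $A_a=\left(\begin{smallmatrix}F_a\\M_a\end{smallmatrix}\right)$ with square matrices $F_a$ and $M_a$. A window inside blocks $1,\dots,K-1$ forms a $2$-configuration with block $K$. Hence the columns of $(F_1|\cdots|F_{K-1})$ in any such window are a basis of $\F^b$, and in particular $F_1,\dots,F_{K-1}$ are invertible. Define $H=(H_1|\cdots|H_{2K-2})$ by
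\[
H_a=\begin{pmatrix}F_a\\0\end{pmatrix}\quad(a\leq K-1),\qquad H_a=B_{a-K+2}\quad(a\geq K-1).
\]
The two formulas agree for $a=K-1$.

Choose $\tau_0,\dots,\tau_{k-1}\in[K-1]$ so that both the first $K-1$ terms and the last $K-1$ terms are $1,2,\dots,K-1$, in this order. For a vector $x$ with $k$ layers put
\[
y^p=x_K^p,\qquad u^p=\sum_{a=1}^{K-1}\big(M_a-M_{\tau_p}F_{\tau_p}^{-1}F_a\big)x_a^p,\qquad z^p=\begin{cases}0&\text{if }p=0,\\ y^0&\text{if }p\geq1.\end{cases}
\]
Note that $u^p$ does not involve block $\tau_p$. The new matrix is that of the system
\begin{equation}\label{eq:sys2}
Hx^p=H_K(u^{p-1}+z^p)\qquad(p\in\ii{k-1}).
\end{equation}
Let $x$ be a solution supported on a $2$-configuration $S$. Call a window of $S$ \textit{early} if it starts in one of the blocks $1,\dots,K-1$.

\medskip
\textbf{Case 1: at most one window is early.}
The columns of $H$ indexed by $S^p$ are independent for every $p$. Indeed, either $S^p$ is a configuration of $B$, or it has one window inside blocks $1,\dots,K-1$. In the latter case the columns of that window are a basis of the column space of $B_1$, and the other window forms a configuration of $B$ with this block. So Lemma~\ref{lem:absorb} applies in every layer.

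We claim that $u^{k-1}=0$. If no window starts in blocks $1,\dots,K-2$, this holds because $\tau_{k-1}=K-1$. Suppose then that the early window starts in block $a\leq K-2$ and is cut in layer $s$. If $s\geq K-1$, it occupies block $a+1$ in each of the first $K-1$ layers. If $s\leq K-2$, it occupies block $a$ in each of the last $K-1$ layers. In both cases it occupies block $\tau_{p_0}$ in some layer $p_0$, so $u^{p_0}=0$.

If $y^0=0$, then all $z^p$ vanish, and Lemma~\ref{lem:absorb}(i) gives $x^p=0$ successively for all $p>p_0$. If $y^0\neq0$, then the other window starts in block $K$ and is cut in layer $0$. It occupies block $K$ in layer $k-1$, and Lemma~\ref{lem:absorb}(ii) applies there. Either way $u^{k-1}=0$.

Now Lemma~\ref{lem:absorb}(i) gives $x^0=0$, and then $x^p=0$ for $p=1,\dots,k-1$ in turn.

\medskip
\textbf{Case 2: both windows are early.}
Then $x$ vanishes beyond block $K$, and~\eqref{eq:sys2} reads
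\begin{equation}\label{eq:split2}
\sum_{a=1}^{K-1}F_ax_a^p=0,\qquad y^p=u^{p-1}+z^p.
\end{equation}
The first equation gives $u^p=\sum_{a\leq K-1}M_ax_a^p$, and therefore
\begin{equation}\label{eq:kerA}
(x_1^p,\dots,x_{K-1}^p,-u^p)\in\ker A.
\end{equation}
It is enough to show that all $u^p$ vanish. Then the vector in~\eqref{eq:kerA} is supported on $S^p$ and hence is zero, while~\eqref{eq:split2} gives $y^0=0$ and then $y^p=0$ for all $p$.

If the second window starts before block $K-1$, then all $y^p$ vanish, and so do all $u^p$ by~\eqref{eq:split2}. Otherwise it starts at some $(K-1,s,\sigma)$. For $p<s$ the vector $(x_1^p,\dots,x_{K-1}^p)$ is supported on one window, so it is zero by the first equation in~\eqref{eq:split2}. Thus $u^p=0$ for $p<s$, which gives $y^s=y^0$.

For $p>s$ we have $y^p=0$. The second equation in~\eqref{eq:split2} therefore gives $u^s=-y^0$ if $s<k-1$, and $u^s=y^0$ if $s=k-1$. So $u^s=\pm y^s$ is supported on offsets less than $\sigma$. The vector~\eqref{eq:kerA} for $p=s$ is then supported on $S^s$, and hence $u^s=y^0=0$. Finally $u^{p-1}=y^p=0$ for $p>s$, and $u^{k-1}=y^0=0$.
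\end{proof}

\begin{theorem}\label{th:three}
Let $q\geq2$, $m\geq0$ and $b\geq2^{(m+2)^2}$ be integers. Then
\[
A_q^b(n,3)=q^{\,n-2b}\qquad\text{for all }2b<n\leq(2^m+2)b.
\]
In particular, equality holds whenever $2b<n\leq b\,2^{\sqrt{\log_2b}-3}$.
\end{theorem}

\begin{proof}
The matrix $\left(\begin{smallmatrix}1&0&1\\0&1&1\end{smallmatrix}\right)$ is $(1,2)$-optimal over every field, and it has $2^0+2$ blocks. Lemma~\ref{lem:glue} passes from $2^i+2$ blocks to $2^{i+1}+2$ blocks with any $k\geq2^{i+1}+2$. Apply it for $i=0,\dots,m-1$, once with $k=2^{i+2}$ and once with $k=2^{i+2}+1$. This gives optimal matrices with $2^m+2$ blocks for the burst lengths
\[
b_1=2^{m(m+3)/2},\qquad b_2=\prod_{i=0}^{m-1}(2^{i+2}+1)<e^{1/2}\,b_1.
\]
These are coprime, and $b_1b_2<2^{m(m+3)+1}\leq2^{(m+2)^2}$. The first assertion follows from Lemmas~\ref{lem:coprime} and~\ref{lem:codes}. For the second take $m=\lfloor\sqrt{\log_2b}\rfloor-2$; the stated range is empty if $b<16$.
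\end{proof}

Taking the least permitted $k$ at each step gives the codes in Table~\ref{tab:three}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Blocks & $b$ & Length and dimension & Rate\\
\hline
4 & 4 & $[16,8]$ & $1/2$\\
6 & 24 & $[144,96]$ & $2/3$\\
10 & 240 & $[2400,1920]$ & $4/5$\\
18 & 4320 & $[77760,69120]$ & $8/9$\\
\hline
\end{tabular}
\medskip
\caption{Linear codes attaining Reiger's bound over every finite field, obtained from Lemma~\ref{lem:glue}.}
\label{tab:three}
\end{table}

\subsection{Arbitrary minimum distance}
For general $t$ we add one block at a time. We first duplicate the first block of an optimal matrix. We then repair the dependent configurations in $t-1$ stages, according to how many windows crowd into the beginning of the word.

Fix $K\geq t\geq2$, and consider matrices $H=(H_0|H_1|\cdots|H_K)$ with $tb$ rows.

\begin{definition}
Let $c\in[t]$. A $t$-configuration is \textit{$c$-light} if at most $c$ of its windows start in blocks $0,\dots,c$. The matrix $H$ is \textit{$c$-admissible} if the following conditions hold.
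\begin{enumerate}[label=(A\arabic*)]
\item The columns indexed by any $c$-light $t$-configuration are independent.\label{A1}
\item The matrix $(H_0|\cdots|H_c)$ has rank $cb$.\label{A2}
\end{enumerate}
\end{definition}

Every $t$-configuration is $t$-light, so a $t$-admissible matrix is $(b,t)$-optimal.

\begin{lemma}\label{lem:start}
If $(H_1|\cdots|H_K)$ is $(b,t)$-optimal, then $(H_1|H_1|H_2|\cdots|H_K)$ is $1$-admissible.
\end{lemma}

\begin{proof}
Condition~\ref{A2} is clear. A configuration that avoids block $0$ is a configuration of the original matrix. If a $1$-light configuration has a window starting in block $0$, then all its other windows lie in blocks $2,\dots,K$. The columns in that window are exactly the columns of $H_1$, so we may replace it by block $1$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:step}
Let $1\leq c<t$ and $k\geq3c(c+1)^2+3$. If there is a $c$-admissible matrix over $\F$ with burst length $b$, then there is a $(c+1)$-admissible matrix over $\F$ with burst length $kb$ and the same number of blocks.
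\end{lemma}

\begin{proof}
Let $H$ be $c$-admissible, and let $U$ be the column space of $(H_0|\cdots|H_c)$. For each $m\in\ii{c}$, the blocks with labels in $\ii{t}\setminus\{m\}$ form a $c$-light configuration. Together with~\ref{A2}, this shows that the kernel of $(H_0|\cdots|H_c)$ has dimension $b$ and projects isomorphically onto every block. Hence there are invertible matrices $L_0,\dots,L_c$ with $L_c=I$ such that
\begin{equation}\label{eq:kernel}
\ker(H_0|\cdots|H_c)=\{(L_0r,\dots,L_cr):r\in\F^b\}.
\end{equation}

\medskip
\textbf{Construction.}
Put $\ell=c(c+1)^2$ and $j=2\ell+1$. We distinguish the three layers $0$, $j$, $j+1$ and the three intervals
\[
P_1=\{1,\dots,\ell\},\qquad P_2=\{\ell+1,\dots,2\ell\},\qquad P_3=\{j+2,\dots,k-1\}.
\]
Each interval has at least $\ell$ elements. Assign to every layer $p$ an ordered pair $(m_p,m_p')$ of distinct elements of $\ii{c}$, cycling through all $c(c+1)$ such pairs. For a vector $x$ with $k$ layers define
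\begin{align*}
y^p&=x_{c+1}^p,& u^p&=L_{m_p}^{-1}x_{m_p}^p &&(p\in\ii{k-1}),\\
v^0&=y^j,& v^p&=L_{m_p}^{-1}x_{m_p}^p-L_{m'_p}^{-1}x_{m'_p}^p &&(p\in P_1),
\end{align*}
and
\[
z^p=\begin{cases}0&\text{if }p=0,\\ y^0&\text{if }1\leq p\leq j,\\ v^\ell&\text{if }p=j+1,\\ y^{j+1}&\text{if }p\in P_3,\end{cases}
\qquad\qquad
g^p=\begin{cases}H_{m_p}L_{m_p}v^{p-1}&\text{if }p\in P_1,\\ 0&\text{otherwise}.\end{cases}
\]
Let $H'$ be the matrix of the system
\begin{equation}\label{eq:sys}
Hx^p=H_{c+1}(u^{p-1}+z^p)+g^p\qquad(p\in\ii{k-1}).
\end{equation}
Informally, the terms $u^p$ link the layers in a cycle, and the terms $z^p$ carry $y^0$ forward along it. On its way this value is relayed through $P_1$ by the terms $v^p$. The relay is faithful when $c+1$ windows start in blocks $0,\dots,c$, and it is interrupted in the configurations where it would do harm.

We verify~\ref{A1} for $H'$, with $c+1$ in place of $c$. Let $x$ be a solution of~\eqref{eq:sys} supported on a $(c+1)$-light configuration $S$. Call a window of $S$ \textit{early} if it starts in blocks $0,\dots,c$. Only early windows meet these blocks, and there are at most $c+1$ of them.

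\medskip
\textbf{Case 1: at most $c$ windows are early.}
By~\eqref{eq:layers} every $S^p$ is $c$-light, so Lemma~\ref{lem:absorb} applies in each layer with $g^p=0$.

Each interval $P_i$ contains $c+1$ disjoint runs of $c(c+1)$ consecutive layers. In one of these runs no early window is cut, so each early window occupies one fixed whole block throughout the run. At least one of the blocks $0,\dots,c$ is then unused. At least two are unused if one of the early windows occupies block $c+1$. Since every pair $(m,m')$ occurs in the run, we obtain the following.
\begin{enumerate}[label=(\alph*)]
\item Each of $P_2$ and $P_3$ contains a layer $p$ with $u^p=0$.\label{brk1}
\item If an early window occupies block $c+1$ in all layers of $P_1$, then $P_1$ contains a layer $p$ with $v^p=0$.\label{brk2}
\end{enumerate}

We claim that $u^{k-1}=0$. Suppose first that some window starts in block $c$ and is cut in a layer $s>j$. It occupies block $c+1$ in all layers $p\leq j$. By~\ref{brk2}, some $v^{p}$ with $p\in P_1$ is zero. If $v^{p}=0$ and $p<\ell$, then $g^{p+1}=0$, and Lemma~\ref{lem:absorb}(ii) gives $v^{p+1}=0$. Hence $v^\ell=0$. Lemma~\ref{lem:absorb}(ii) in layer $j$ gives $u^j=0$. Now Lemma~\ref{lem:absorb}(i) gives $x^{j+1}=0$, and then $x^p=0$ successively for all $p\in P_3$. In particular $u^{k-1}=0$.

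Suppose next that there is no such window. In the layers $p\geq j+1$, block $c+1$ can then be met only by a window starting in block $c+1$. If $y^{j+1}\neq0$, such a window exists and is cut in a layer at most $j+1$. It occupies block $c+1$ in layer $k-1$, so $u^{k-1}=0$ by Lemma~\ref{lem:absorb}(ii). If $y^{j+1}=0$, then $z^p=0$ on $P_3$. Starting after the layer of $P_3$ given by~\ref{brk1}, Lemma~\ref{lem:absorb}(i) shows that all later layers vanish. This proves the claim.

Lemma~\ref{lem:absorb}(i) now gives $x^0=0$, so $z^p=0$ for $1\leq p\leq j$. Starting after the layer of $P_2$ given by~\ref{brk1}, all layers up to $j$ vanish. In particular $v^0=y^j=0$. For $p\geq1$, the right-hand side of~\eqref{eq:sys} depends only on $y^j$ and on the layers before $p$. Hence $x^p=0$ for $p=1,\dots,k-1$ in turn.

\medskip
\textbf{Case 2: exactly $c+1$ windows are early.}
Then one window starts in each of the blocks $0,\dots,c$. As $S$ is $(c+1)$-light, the union $T$ of the other $t-c-1$ windows lies in blocks $c+2,\dots,K$. Let the last early window start at $(c,s,\sigma)$. By~\eqref{eq:layers},
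\begin{equation}\label{eq:supp}
y^p=0\ \text{ for }p>s,\qquad y^s\text{ is supported on offsets less than }\sigma.
\end{equation}
In each layer, the blocks $1,\dots,c+1$ together with $T^p$ form a $c$-light configuration. So the sum of $U$, the column space of $H_{c+1}$ and the span of the columns in $T^p$ is direct, and the columns of $H_{c+1}$ and of $T^p$ are independent. Since $g^p\in U$, the system~\eqref{eq:sys} says that $x$ vanishes beyond block $c+1$ and that
\begin{align}
\sum_{m=0}^{c}H_mx_m^p&=g^p,\label{eq:U}\\
y^p&=u^{p-1}+z^p.\label{eq:W}
\end{align}
By~\eqref{eq:kernel} and~\eqref{eq:U} there are vectors $r^p$ with $x_m^p=L_mr^p$ for all $m\in\ii{c}$, except that $x_{m_p}^p=L_{m_p}(r^p+v^{p-1})$ when $p\in P_1$. It follows that $v^p=v^{p-1}$ on $P_1$, and therefore
\begin{equation}\label{eq:relay}
v^0=v^1=\dots=v^\ell=y^j.
\end{equation}
If $g^p=0$, then $x_m^p=L_mr^p$ for all $m\in\ii{c}$, and $u^p=r^p=x_c^p$. For such a layer we claim that
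\begin{equation}\label{eq:vanish}
r^p=0\quad\text{if }p<s,\text{ or if }p=s\text{ and }r^s\text{ is supported on offsets less than }\sigma.
\end{equation}
Indeed, in both situations $(x_0^p,\dots,x_c^p)$ is supported on the first $c$ windows of $S^p$. These windows lie in blocks $0,\dots,c$, and together with block $c+1$ and $T^p$ they form a $c$-light configuration. So~\eqref{eq:vanish} follows from~\eqref{eq:U} and~\ref{A1}.

We now show that
\begin{equation}\label{eq:key}
g^s=0,\qquad y^s=y^0,\qquad u^s=\pm y^0,\qquad y^j,y^{j+1}\in\{0,y^0\}.
\end{equation}

Suppose that $s<j$. Then $y^j=y^{j+1}=0$ by~\eqref{eq:supp}, so all $g^p$ vanish by~\eqref{eq:relay}. By~\eqref{eq:vanish} we have $u^p=0$ for $p<s$. Thus $y^s=y^0$, trivially if $s=0$ and by~\eqref{eq:W} otherwise. Equation~\eqref{eq:W} in layer $s+1\leq j$ gives $u^s=-y^0$.

Suppose that $s\geq j$. Then $g^p=0$ for all $p>\ell$, and~\eqref{eq:vanish} gives $u^p=0$ for $\ell<p<s$. Equation~\eqref{eq:W} in layer $j$ gives $y^j=y^0$, so $z^{j+1}=y^0$ by~\eqref{eq:relay}. If $s=j$, then $y^{j+1}=0$. If $s>j$, then~\eqref{eq:W} in layer $j+1$ gives $y^{j+1}=y^0$. In both cases $z^p=y^0$ for $1\leq p\leq\min\{s+1,k-1\}$. Hence $y^s=u^{s-1}+z^s=y^0$. Finally,~\eqref{eq:W} in layer $s+1$ gives $u^s=-y^0$ if $s<k-1$, and~\eqref{eq:W} in layer $0$ gives $u^s=y^0$ if $s=k-1$. This proves~\eqref{eq:key}.

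By~\eqref{eq:key} and~\eqref{eq:supp}, the vector $r^s=u^s=\pm y^s$ is supported on offsets less than $\sigma$. So $r^s=0$ by~\eqref{eq:vanish}, and consequently $y^0=y^j=y^{j+1}=0$. By~\eqref{eq:relay}, all $g^p$ and all $z^p$ vanish. Thus $u^p=r^p$ and $y^p=r^{p-1}$ for every $p$. We have $r^p=0$ for $p\leq s$ by~\eqref{eq:vanish}. We also have $r^{p-1}=y^p=0$ for $p>s$, and $r^{k-1}=y^0=0$. So all $r^p$ and all $y^p$ vanish, that is, $x=0$.

\medskip
It remains to verify~\ref{A2}. If $x$ is supported on blocks $0,\dots,c+1$, then both sides of~\eqref{eq:sys} lie in the sum of $U$ and the column space of $H_{c+1}$, which has dimension $(c+1)b$. So $(H'_0|\cdots|H'_{c+1})$ has rank at most $(c+1)kb$. Equality holds because blocks $1,\dots,t$ of $H'$ are independent by~\ref{A1}.
\end{proof}

\begin{theorem}\label{th:main}
Let $q\geq2$ and $K>t\geq2$ be integers, and let $b\geq(3t^3+1)^{2(t-1)(K-t)}$. Then
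\[
A_q^b(n,t+1)=q^{\,n-tb}\qquad\text{for all }tb<n\leq Kb.
\]
If $q$ is a prime power, this value is attained by a linear code over $\F_q$.
\end{theorem}

\begin{proof}
Let $\F$ be any field and let $k\in\{3t^3,3t^3+1\}$. Then $k\geq3c(c+1)^2+3$ for all $c<t$. Given a $(\beta,t)$-optimal matrix over $\F$, apply Lemma~\ref{lem:start}, and then apply Lemma~\ref{lem:step} for $c=1,\dots,t-1$. The result is a $(k^{t-1}\beta,t)$-optimal matrix with one more block.

The $t\times t$ identity matrix is $(1,t)$-optimal with $t$ blocks. Repeating the procedure $K-t$ times gives an optimal matrix with $K$ blocks and burst length $k^{(t-1)(K-t)}$. The two values of $k$ give coprime burst lengths whose product is at most $b$. By Lemma~\ref{lem:coprime} there is a $(b,t)$-optimal matrix with $K$ blocks over every field, and Lemma~\ref{lem:codes} gives the formula. For the last assertion, take the kernel of the first $n$ columns of this matrix over $\F_q$.
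\end{proof}

\begin{corollary}
Let $e\geq1$, and let $R\in(0,1)$ be rational. For every sufficiently large $b$ such that $2eb/(1-R)$ is an integer, there is a binary linear code of rate $R$ with exactly $2eb$ check bits that corrects any $e$ non-cyclic bursts of errors of length $b$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $q=2$, $t=2e$, $n=tb/(1-R)$ and $K=\lceil t/(1-R)\rceil$.
\end{proof}

\section{Consequences for spectral bounds and further lengths}\label{sec:cons}

The results of Section~\ref{sec:results} determine the graph parameters that the Eigenvalue Method estimates.

\begin{corollary}\label{cor:graph}
Let $q$, $t$, $b$ and $n$ satisfy the assumptions of Theorem~\ref{th:main}, or those of Theorem~\ref{th:three} with $t=2$. Let $G=G_b(\Sigma^n)$. Then
\[
\alpha_t(G)=\vartheta(G^t)=q^{\,n-tb}\qquad\text{and}\qquad \omega(G^t)=\chi(G^t)=q^{\,tb}.
\]
In particular, for these parameters no upper bound on $\alpha_t(G)$ improves on~\eqref{eq:singleton}.
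\end{corollary}

\begin{proof}
The words supported on the first $tb$ coordinates form a subgroup and a clique of $G^t$. Its $q^{n-tb}$ cosets are cliques covering all vertices. The code constructed in Lemma~\ref{lem:codes} is a subgroup and an independent set of size $q^{n-tb}$, and its $q^{tb}$ cosets form a proper colouring. Both assertions follow.
\end{proof}

Some lower bound on $b$ in terms of $n/b$ is necessary, by the usual argument for MDS codes.

\begin{proposition}\label{prop:upper}
Let $t\geq2$ and $n>tb$. If $A_q^b(n,t+1)=q^{n-tb}$, then $\lfloor n/b\rfloor\leq q^b+t-1$.
\end{proposition}

\begin{proof}
Put $K=\lfloor n/b\rfloor$ and $Q=q^b$. We may assume that $K>t$. Some $Q^{K-t}$ codewords agree on the last $n-Kb$ coordinates. Read their $K$ blocks as symbols and delete $t-2$ of the blocks. This gives a $Q$-ary code of length $K-t+2$, size $Q^{K-t}$ and Hamming distance at least $3$. The sphere-packing bound yields $1+(K-t+2)(Q-1)\leq Q^2$, that is, $K\leq Q+t-1$.
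\end{proof}

For fixed $q$ and $t\geq 2$, the largest ratio $n/b$ at which~\eqref{eq:singleton} is attained therefore tends to infinity with $b$, and it is at most exponential in $b$. Its true order of growth remains open, even for $q=t=2$. It also remains open whether Theorem~\ref{th:main} holds for cyclic bursts. Our proof uses the beginning of the word in an essential way, since no window can enter block $0$ from the left.

\end{document}
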